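\documentclass{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb}

\newcommand{\p}{{\rm P}}
\newcommand{\np}{{\rm NP}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newenvironment{proofs}{\noindent{\bf Proof.}\hspace*{1em}}{\hfill$\Box$\bigskip}
\newcommand{\prob}[3]{\smallskip

\noindent\textbf{Name:} #1

\noindent\textbf{Given:} #2

\noindent\textbf{Question:} #3\smallskip}

\begin{document}
\sloppy

\title{Where on the Societal Axis Is Manipulation Hard?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitzsimmons and Hemaspaandra found a scoring vector for which weighted
manipulation of single-peaked electorates is easy when the preferred candidate
is in the middle of the axis and hard one position away. We ask which sets of
positions can be the hard ones. For single-peaked total orders, in the
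nonunique-winner model, we classify every pair of a fixed scoring vector and a
position as in P or NP-complete. For every number $m\ge4$ of candidates, every
mirror-symmetric set of interior positions is the set of hard positions of some
vector. We also determine exactly when allowing single-peaked or
single-plateaued weak orders turns an easy position into a hard one, for each
of the min, max, round down, and average extensions. Ties are known never to
increase the complexity in these models when the axis is part of the input.
At a fixed position they can. This happens only next to an end of the axis,
only for max and average, and first for six candidates.
\end{abstract}

\section{Introduction}

Voters can often obtain a better outcome by misreporting their preferences.
Bartholdi, Tovey, and Trick~\cite{btt} proposed measuring how well an election
system resists this by the complexity of finding a successful manipulation.
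When the voters are weighted, that problem can be NP-complete for as few as
three candidates~\cite{csl}, and for total orders it is NP-complete for every
scoring vector not equivalent to plurality or to a constant vector~\cite{hh}.

Much of this hardness disappears when preferences are single-peaked with respect
to a societal axis~\cite{black48}. Faliszewski et al.~\cite{fhhr} identified the
3-candidate scoring vectors that remain hard, and Brandt et al.~\cite{bbhh} did
so for each fixed number of candidates. Fitzsimmons and
Hemaspaandra~\cite{fh16} showed that the easy vectors stay easy when votes may
contain ties, as long as the votes are single-peaked in the standard sense or
single-plateaued. In more permissive models ties can increase the
complexity~\cite{fh15,ml}.

In these classifications the axis is part of the input, so a vector counts as
hard as soon as it is hard for one position of the preferred candidate. But a
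coalition does not choose where its candidate stands, and the position matters.
Fitzsimmons and Hemaspaandra~\cite[Theorem~11]{fh16} showed that
$\langle4,3,2,0,0\rangle$ is easy at the middle position and hard at the second
position, contrary to the guess that a more central candidate has the harder
problem. Their example leads to the question of this paper:
\emph{which sets of positions can be the hard ones?}

We answer it completely for single-peaked total orders.
Theorem~\ref{t:total} gives the complexity of every fixed vector at every
position. The ends of the axis are always easy, and mirror-image positions have
the same complexity. Theorem~\ref{t:any} shows that for $m\ge4$ candidates there
is no other constraint. For instance, easy and hard positions can alternate all
the way from an end to the middle. Scores of size $2^{O(m)}$ suffice for every
pattern, and exponential scores are needed for some
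(Theorem~\ref{t:window}).

The positions next to the ends of the axis behave differently from the rest.
There the problem can be in P even though the manipulators sometimes have to
split their votes, because single-peaked nonmanipulators cannot force the split
to be exact. Ties can remove this slack. For $\langle3,2,2,1,0,0\rangle$ with the
preferred candidate second on the axis, manipulation is in P for single-peaked
total orders and NP-complete for single-peaked weak orders using max or average.
So, position by position, the increase in complexity seen in the nonstandard
models also occurs in the standard one. Theorem~\ref{t:ties} lists all of the
cases in which it occurs.

\section{Preliminaries}

An \emph{election} has a set $C$ of $m$ candidates and a collection of votes,
each with a positive integer weight written in binary. A vote is a
\emph{weak order} $G_1>\cdots>G_r$, where the \emph{groups} $G_i$ partition $C$
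and the candidates within a group are tied (written $\sim$). We call $G_1$ the
\emph{top group}. A \emph{total order} is a vote without ties.

\subsection{Election System Definitions}

A \emph{scoring vector} $\alpha=\langle\alpha_1,\dots,\alpha_m\rangle$ is a
nonincreasing sequence of nonnegative integers. A total order of weight $w$
gives $w\alpha_i$ points to its $i$th candidate. All candidates with the highest
total score are winners (the nonunique-winner model).

For weak orders we use the four extensions of~\cite{fh15,fh16}. If the group
$G_i$ occupies ranks $j,\dots,k$, then per unit of weight each of its members
receives the following score.

\smallskip
\noindent\textbf{Min:} $\alpha_k$.

\noindent\textbf{Max:} $\alpha_j$.

\noindent\textbf{Round down:} $\alpha_{m-r+i}$.

\noindent\textbf{Average:} the mean of $\alpha_j,\dots,\alpha_k$.
\smallskip

Throughout the paper we write
\[
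\delta_i=\alpha_1-\alpha_i,\qquad g_i=\alpha_i-\alpha_{i+1},\qquad
t=\max\{i:\alpha_i=\alpha_2\}.
\]
When $t<m$ we abbreviate $\delta=\delta_2$, $g=g_t$, and
$h=\alpha_2-\alpha_m$. Note that $h\ge g>0$.

\subsection{Election Problems}

We study constructive weighted coalitional manipulation (CWCM)~\cite{csl}. As in
the model of Walsh~\cite{walsh}, the axis is known and binds the manipulators as
well as the other voters. We fix the vector $\alpha$, the type of vote that is
allowed (see Section~\ref{s:models}), and the axis
\[
a_{m_1}\,L\cdots L\,a_1\,L\,p\,L\,b_1\,L\cdots L\,b_{m_2},
\]
where $p$ is the preferred candidate. The \emph{position} of $p$ is $m_1+1$.

\prob{$\alpha$-CWCM at position $m_1+1$}{A collection $S$ of weighted allowed
votes (the nonmanipulators) and the weights of the manipulators.}{Can the
manipulators cast allowed votes that, together with $S$, make $p$ a winner?}

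This problem is in NP. Reflecting the axis does not change it, so we always
assume that $m_1\le m_2$. We write $W$ for the total weight of the manipulators.

\subsection{Computational Complexity}

We call a position \emph{easy} if the problem above is in P and \emph{hard} if
it is NP-complete. When we treat these as mutually exclusive we assume
$\p\ne\np$. Our reductions start from the following NP-complete
problem~\cite{karp}.

\prob{Partition}{Positive integers $k_1,\dots,k_n$ with sum $2K$.}{Does some
subcollection sum to $K$?}

\section{Models of Single-Peaked Preferences}\label{s:models}

We use Black's two models~\cite{black48,black58}.

\begin{definition}
A weak order is \emph{single-plateaued} with respect to $L$ if its top group is
an interval of $L$ and, on each side of that interval, preference strictly
decreases with the distance from it. It is \emph{single-peaked} if in addition
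its top group has one member.
\end{definition}

A \emph{setting} is either single-peaked total orders, or one of these two
classes of weak orders together with one of the four extensions. Our results are
the same for both classes, so a phrase such as ``using max'' refers to both.

Every group below the top group has at most one candidate on each side of the
top group. So using average, a vote gives the same scores as two votes of half
its weight, which break the ties below the top group to the left and to the
right, respectively. When proving a linear inequality about the scores in a
vote, we may therefore assume that using average only the top group has ties.
With this convention, in every setting a candidate $c$ outside the top group
receives $\alpha_{\iota(c)}$ for an index $\iota(c)$. The following facts are
immediate from the definitions.
\begin{description}
\item[(F1)] The index $\iota(c)$ exceeds the number of candidates strictly above
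$c$. Except using max, it is at least the number of candidates weakly above $c$,
counting $c$ itself.
\item[(F2)] If $c>c'$ and $c$ is outside the top group, then
$\iota(c)<\iota(c')\le m$.
\item[(F3)] Each member of the top group receives at most $\alpha_1$. Except
using max, each receives at most $(\alpha_1+\alpha_2)/2$ if there are two or
more.
\end{description}

For a vote, or a weighted collection of votes, let $d(c)$ be the score of $c$
minus the score of $p$. A vote is \emph{$p$-first} if its top group is $\{p\}$,
and its \emph{lead} over $c$ is $-d(c)$, taken at weight one. By (F2), every
$p$-first vote has $\iota(b_j)\le m_1+1+j$. So among $p$-first votes,
\[
v_a=(p>a_1>\cdots>a_{m_1}>b_1>\cdots>b_{m_2})
\]
maximizes the leads over all of the $b_j$ at once. Symmetrically,
$v_b=(p>b_1>\cdots>b_{m_2}>a_1>\cdots>a_{m_1})$ maximizes the leads over all of
the $a_i$.

\section{Computational Results}

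By the following lemma we can assume that all manipulators cast $p$-first votes.

\begin{lemma}\label{l:first}{\rm\cite[Lemma~2]{fh16}}
In every setting and on every axis, if $p$ can be made a winner, then $p$ can be
made a winner by $p$-first votes.
\end{lemma}

The next lemma is Lemma~6.6 of Brandt et al.~\cite{bbhh}, as adapted to a fixed
axis and to ties in~\cite[Lemma~12 and Theorem~3]{fh16}. We include a short
proof.

\begin{lemma}\label{l:oneside}
Let $m_1\ge1$. If $\delta_k\delta_\ell\le g_kg_\ell$ for all $2\le k\le m_1+1$
and $2\le\ell\le m_2+1$, then the position is easy in every setting.
\end{lemma}

\begin{proofs}
If the top group of a vote is to the left of $p$, then $k=\iota(p)$ satisfies
$2\le k\le m_1+1$, and $d(a_i)\le\delta_k$ and $d(b_j)\le-g_k$ for all $i,j$.
Let $w_k$ be the weight of these votes in $S$, and define $w'_\ell$ in the same
way for top groups to the right of $p$. The remaining votes have $d\le0$.

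If some $a_i$ and some $b_j$ both beat $p$ in $S$, then
$\sum w_k\delta_k>\sum w'_\ell g_\ell$ and
$\sum w'_\ell\delta_\ell>\sum w_kg_k$. Multiplying gives
$\sum_{k,\ell}w_kw'_\ell(\delta_k\delta_\ell-g_kg_\ell)>0$, a contradiction. So
the candidates that beat $p$ all lie on one side of $p$, and it is optimal for
all manipulators to vote $v_a$ or for all to vote $v_b$.
\end{proofs}

All of our hardness results come from one reduction. Fix a setting, a candidate
$a$ to the left of $p$, and a candidate $b$ to the right of $p$. Let $\Gamma$ be
the finite set of pairs (lead over $a$, lead over $b$) of $p$-first votes,
ordered coordinatewise.

\begin{definition}
A pair $(X,Y)$ of incomparable points of $\Gamma$ is \emph{rigid} if, for
$X',Y'\in\Gamma$, the inequality $X'+Y'\ge X+Y$ implies $\{X',Y'\}=\{X,Y\}$.

A point $Z\in\mathbb{Q}^2$ is \emph{attainable} if some collection of allowed
votes with nonnegative rational weights has $(d(a),d(b))=Z$, and every
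$c\notin\{a,b,p\}$ satisfies one of the following: $c$ is to the left of $a$ and
$d(c)\le d(a)$; $c$ is to the right of $b$ and $d(c)\le d(b)$; or every
$p$-first vote has lead at least $d(c)$ over $c$.
\end{definition}

\begin{lemma}\label{l:hard}
The position is hard if either of the following holds.
\begin{enumerate}
\item There is a rigid pair $(X,Y)$ such that $X+\lambda(Y-X)$ is attainable for
all sufficiently small rational $\lambda>0$.
\item $\Gamma$ has no greatest element and every nonnegative rational point is
attainable.
\end{enumerate}
\end{lemma}

\begin{proofs}
Suppose that the first condition holds. Doubling $\alpha$ if necessary, all leads
are integers between $0$ and some constant $B$. Fix an integer $N>B$ for which
$Z=X+(Y-X)/(2N+2)$ is attainable.

Given an instance of Partition, let $\Lambda=8BK$. For $1\le i\le n$ create a
pair of manipulators with weights $\Lambda^i$ and $\Lambda^i+k_i$. (Such pairs
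are familiar from Even-Odd Partition~\cite{gtw}.) Let $W_0$ be the total weight
of the pairs, and add one manipulator of weight $NW_0$. Let $S$ be the collection
that attains $Z$, with its weights multiplied by $W=(N+1)W_0$. Multiplying all
weights in the election by one constant makes them integers, and we ignore this
factor.

A $p$-first vote ranks $a$ above every candidate to its left and $b$ above every
candidate to its right. So by the definition of attainability, $p$ wins if and
only if the weighted sum of the manipulators' points of $\Gamma$ is at least
\[
WZ=NW_0X+\Bigl(\sum_{i=1}^n\Lambda^i+K\Bigr)(X+Y).
\]

Consider a successful manipulation. By rigidity, every point of
$\Gamma\setminus\{X\}$ is smaller than $X$ in some coordinate. The heaviest
manipulator thus chooses $X$, since the others contribute at most $BW_0<NW_0$.
Suppose that some pair does not choose one $X$ and one $Y$, and let $i$ be the
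largest index of such a pair. By rigidity, the sum of its two points is smaller
than $X+Y$ in some coordinate. In that coordinate the weighted sum minus $WZ$ is
at most
\[
-\Lambda^i+2B\sum_{1\le j<i}\Lambda^j+2BK
\le\bigl(-1+\tfrac27+\tfrac14\bigr)\Lambda^i<0,
\]
a contradiction. So every pair chooses one $X$ and one $Y$.

For choices of this form the weighted sum is $WZ+(K'-K)(Y-X)$, where $K'$ is the
sum of the $k_i$ over the pairs whose heavier member chooses $Y$. Since $X$ and
$Y$ are incomparable, $p$ wins exactly when $K'=K$. Hence a successful
manipulation exists if and only if a partition does.

The second condition implies the first. If $\Gamma$ has no greatest element,
then some linear function with positive coefficients attains its maximum over
$\Gamma$ at two or more points. These points lie on a line of negative slope.
Let $X$ and $Y$ be the first two of them along that line. If $X'+Y'\ge X+Y$, then
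$X'$ and $Y'$ lie on the line and $X'+Y'=X+Y$, which forces
$\{X',Y'\}=\{X,Y\}$.
\end{proofs}

To attain points we will combine two votes whose values of $(d(a),d(b))$ are
$(u,-v)$ and $(-v',u')$, where $u,v,u',v'\ge0$ and $uu'>vv'$. A nonnegative point
$(z_1,z_2)$ is obtained by giving them the respective weights
\begin{equation}\label{e:weights}
\frac{u'z_1+v'z_2}{uu'-vv'}\qquad\text{and}\qquad\frac{vz_1+uz_2}{uu'-vv'}.
\end{equation}

\subsection{The Second Position}

In this subsection $m_1=1$ and $\alpha_1>\alpha_2=\alpha_3>\alpha_m$. That is,
$\delta>0$ and $3\le t<m$. Let $a=a_1$, $b=b_{t-1}$, and $b^-=b_{t-2}$.

The manipulators can trade their lead over $a$ against their lead over $b$, but
their lead over $b^-$ is at most $\delta$ however they vote. So a reduction needs
nonmanipulators that make $a$ and $b$ strong without making $b^-$ unbeatable. The
following number measures how far this is possible:
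\begin{equation}\label{e:rho}
\rho=\max\left\{\frac{\delta\delta_\ell-gg_\ell}{\alpha_{\ell-t+2}-\alpha_\ell}
\ :\ t\le\ell\le m-1\ \text{ and }\ \delta\delta_\ell>gg_\ell\right\}.
\end{equation}
A fraction with denominator $0$ is read as $\infty$, and $\rho=0$ if no $\ell$
qualifies. The term for $\ell=t$ has numerator $\delta^2-g^2$ and denominator
$0$. So if $\rho$ is finite, then $\delta\le g$.

\begin{lemma}\label{l:ineq}
Suppose that $\rho\le\delta+2g$, and that $\rho\le\delta+g$ if the extension is
max. Let $\theta=\max(\rho,\delta+g)$. Then every allowed vote satisfies
\begin{equation}\label{e:ineq}
g\,d(a)+\delta\,d(b_j)\le\theta\,d(b^-)\qquad\text{for all }j\ge t-1.
\end{equation}
\end{lemma}

\begin{proofs}
We have $\delta\le g$ and $\theta\le\delta+2g$, and using max we have
$\theta=\delta+g$. If the top group is to the left of $b^-$, then
$2\le\iota(b^-)\le t$ by (F1) and (F2), so $b^-$ receives $\alpha_2$. There are
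three cases.

\begin{description}
\item[Case 1:] The top group contains $p$ but not $b^-$. Then $p$ receives
$\alpha_2+\varepsilon$ with $0\le\varepsilon\le\delta$, and the right side
of~\eqref{e:ineq} is $-\theta\varepsilon$.

Suppose that $a$ is not in the top group. Then $d(a)$ and $d(b_j)$ are at most
$-\varepsilon$, which suffices for max. In the other settings, (F1) shows that
the lower ranked of $a$ and $b$ (either one, if they are tied) has index at least
$t+1$. So the left side is at most
$-(\delta+g)\varepsilon-\min(g^2,\delta g)\le-(\delta+2g)\varepsilon$.

Suppose that $a$ is in the top group. Then $d(a)=0$ and $\iota(b_j)\ge t+1$, so
the left side is at most $-\delta\varepsilon-\delta g$. This is at most
$-(\delta+g)\varepsilon$, which suffices for max. In the other settings
$\varepsilon\le\delta/2$ by (F3), so it is at most $-(\delta+2g)\varepsilon$.

\item[Case 2:] The top group contains $b^-$, or it is to the left of $b^-$ and
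does not contain $p$. Then $d(b^-)\ge0$ and $d(b_j)\le d(b^-)$, which
gives~\eqref{e:ineq} if $d(a)\le0$. The only vote with $d(a)>0$ is
$(a>p>b_1>\cdots>b_{m_2})$, and it has $d(a)=\delta$, $d(b^-)=0$, and
$d(b_j)\le-g$.

\item[Case 3:] The top group is to the right of $b^-$. Let $\ell=\iota(p)$. The
vote has $b^->\cdots>b_1>p>a$, so $2\le\iota(b^-)\le\ell-t+2$ and
$\ell<\iota(a)\le m$. In particular $t\le\ell\le m-1$, and
\[
g\,d(a)+\delta\,d(b_j)\le\delta\delta_\ell-gg_\ell
\le\rho(\alpha_{\ell-t+2}-\alpha_\ell)\le\theta\,d(b^-).
\]
\end{description}
This covers every vote.
\end{proofs}

\begin{theorem}\label{t:second}
Let $m_1=1$ and $\alpha_1>\alpha_2=\alpha_3>\alpha_m$.
\begin{enumerate}
\item For total orders, the position is hard if $\rho>\delta+2g$, and easy
otherwise.
\item Using max, it is hard if $\rho>\delta+g$, and easy otherwise.
\item Using average, it is hard if $\rho>\delta+2g$ or if both $\delta=g$ and
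$\rho=3\delta$, and easy otherwise.
\item Using min or round down, it is easy if $\rho\le\delta+2g$.
\end{enumerate}
\end{theorem}

\begin{proofs}
We first list the leads over $(a,b)$ of the $p$-first votes, leaving aside votes
with a tie using round down. If $a>b$, the leads are $X=(\delta,\delta+g)$. If
$b>a$, they are $(y,\delta)$ with $y\le\delta+h$, and $v_b$ achieves
$Y=(\delta+h,\delta)$. If $a\sim b$, they are $(\delta,\delta)$ using max,
$(\delta+g,\delta+g)$ using min, and $M=(\delta+g/2,\delta+g/2)$ using average.
All of these votes have lead exactly $\delta$ over $b_1,\dots,b_{t-2}$, and lead
at least $\delta+g$ over each $b_j$ with $j\ge t$.

\medskip\noindent\textbf{The hard cases.}
The list shows that $(X,Y)$ is rigid for total orders and using max, and that
$(X,M)$ is rigid using average. Let $\ell$ attain the maximum in~\eqref{e:rho},
and consider the single-peaked total orders
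\begin{align*}
&a>p>b_1>\cdots>b_{m_2},\\
&b_{t-1}>b_t>\cdots>b_{\ell-1}>b_{t-2}>\cdots>b_1>p>a>b_\ell>\cdots>b_{m_2}.
\end{align*}
Their values of $(d(a),d(b),d(b^-))$ are $(\delta,-g,0)$ and
$(-g_\ell,\delta_\ell,\alpha_{\ell-t+2}-\alpha_\ell)$. In both of them,
\begin{equation}\label{e:dom}
d(b_j)\le d(b^-)\ \text{ for } j\le t-2,\qquad
d(b_j)\le d(b)\ \text{ for } j\ge t.
\end{equation}
For a nonnegative rational point $Z=(z_1,z_2)$ let $f(Z)=gz_1+\delta z_2$. The
weights~\eqref{e:weights} give $(d(a),d(b))=Z$ and $d(b^-)=f(Z)/\rho$. So $Z$ is
attainable whenever $f(Z)\le\rho\delta$. Note that $f(X)=\delta(\delta+2g)$.

If $\rho>\delta+2g$, then all rational points near $X$ are attainable, and
Lemma~\ref{l:hard} applies for total orders, max, and average. If $\delta=g$ and
$\rho=3\delta$, then $f(X)=f(M)=\rho\delta$. So all rational points between $X$
and $M$ are attainable, and Lemma~\ref{l:hard} applies using average.

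Using max, suppose that $\rho>\delta+g$. Add the single-peaked vote
\[
p>b_1>\cdots>b_{t-2}>a\sim b>b_t>\cdots>b_{m_2}
\]
with weight $w$. This vote has $d(a)=d(b)=d(b^-)=-\delta$ and
satisfies~\eqref{e:dom}. Weight the first two votes so that they contribute
$Z+(w\delta,w\delta)$. Altogether $(d(a),d(b))=Z$ and
\[
d(b^-)=\frac{f(Z)+w\delta(\delta+g)}{\rho}-w\delta,
\]
which is negative for large $w$. So every nonnegative rational $Z$ is attainable,
and Lemma~\ref{l:hard} applies.

\medskip\noindent\textbf{The easy cases.}
Lemma~\ref{l:ineq} applies in all of them. Now let $d$ refer to $S$, and put
\[
U=d(a)-\delta W,\qquad E=(\delta+g)W-d(b),\qquad R=W-d(b^-)/\delta .
\]
If $U>hW$, or if $d(b_j)>\delta W$ for some $j\le t-2$, then no lead is large
enough and we reject. If $U\le0$, then it is optimal for all manipulators to vote
$v_a$. So assume that $0<U\le hW$ and $R\ge0$. Summing~\eqref{e:ineq} over $S$
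gives, for all $j\ge t-1$,
\begin{equation}\label{e:slack}
(\delta+g)W-d(b_j)\ \ge\ \frac g\delta\,U+(\delta+2g-\theta)W+\theta R\ \ge\ U+gR .
\end{equation}
For $j=t-1$ the left side is $E$. For $j\ge t$ the inequality shows that $b_j$
cannot beat $p$ if the manipulators use votes from our list.

Define the \emph{gain} of a $p$-first vote as its lead over $a$ minus $\delta$,
and its \emph{cost} as $\delta+g$ minus its lead over $b$. Every gain is at most
$h$ and every cost is nonnegative. A successful manipulation has total weighted
gain at least $U$ and total weighted cost at most $E$. For votes from our list,
these two conditions are also sufficient. The (gain, cost) pairs of $v_a$ and
$v_b$ are $(0,0)$ and $(h,g)$.

Using min, we accept. If $U\le gW$, all manipulators tie $a$ with $b$, which has
gain $g$ and cost $0$. Otherwise $E\ge U>gW$, and all of them vote $v_b$.

Using round down, ties are unnecessary. Take a successful manipulation with
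weight $z$ on votes with a tie and weight $y$ on total orders with $b>a$. Then
$gy\le E$ and $h(y+z)\ge U$. A vote with a tie gives $\alpha_2$ to both $p$ and
$b^-$, so $z\le R$. If $hy\ge U$, let the weight $y$ vote $v_b$ and the rest
vote $v_a$. Otherwise $g(y+z)<U+gR\le E$ by~\eqref{e:slack}, and we let the
weight $y+z$ vote $v_b$ and the rest vote $v_a$. Either way $p$ wins.

So in the remaining settings each manipulator chooses between the options $(0,0)$
and $(h,g)$, with the third option $(g/2,g/2)$ using average. Let $\gamma=1$
using average and $\gamma=h/g$ otherwise. The gain of every option is at least
$\gamma$ times its cost. By~\eqref{e:slack} and $U\le hW$,
\[
E\ge\mu U,\qquad\text{where }\ \mu=\frac g\delta+\frac{\delta+2g-\theta}{h}\ge1 .
\]
We claim that $\gamma\mu>1$. If $\mu=1$, then $\delta=g$ and $\rho=3\delta$,
which is excluded using average. In the other settings it forces $h>g$, since for
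$h=g=\delta$ every term in~\eqref{e:rho} is $2\delta$ or $\infty$. This proves
the claim.

The gap lets us use partial enumeration, as in Sahni's knapsack
algorithm~\cite{sahni}, to decide the instance exactly. Call a manipulator of
weight $w$ \emph{small} if $gw\le E-U/\gamma$ and \emph{large} otherwise. A large
manipulator with a nonzero option incurs cost greater than
$(E-U/\gamma)/2\ge E\,(1-1/(\gamma\mu))/2$. So a successful manipulation has at
most $2/(1-1/(\gamma\mu))$ such manipulators, which is a constant. Try each of
the polynomially many ways to choose them and their options with total cost at
most $E$, and give everyone else the option $(0,0)$. Then, while the total gain
is less than $U$ and an unswitched small manipulator remains, switch her to
$(h,g)$. Before each switch the cost is less than $U/\gamma$, so the cost never
exceeds $E$. If the large manipulators agree with a successful manipulation, the
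gain reaches $U$, since $h$ is the greatest possible gain. We accept if and only
if the gain reaches $U$ in some trial.
\end{proofs}

\begin{example}\label{ex:six}
\normalfont
For $\langle3,2,2,1,0,0\rangle$ we have $t=3$, $\delta=g=1$, and $\rho=3$,
attained at $\ell=5$. So position~2 is easy for total orders, min, and round
down, and it is hard for max and average.

For total orders it is not enough to try identical votes. Let $S$ consist of
$(a>p>b_1>b_2>b_3>b_4)$ with weight~3 and $(b_2>b_3>b_4>b_1>p>a)$ with weight~2.
Then $d(a)=d(b_2)=3$, $d(b_1)=2$, and $d(b_3)=d(b_4)=-2$. Two manipulators of
weight one succeed by voting $v_a$ and $v_b$. If they vote alike, then $a$ or
$b_2$ beats $p$.
\end{example}

\subsection{The Complexity of Every Position}

\begin{theorem}\label{t:total}
Fix $\alpha$ and $m_1\le m_2$. For single-peaked total orders, $\alpha$-CWCM at
position $m_1+1$ is \np-complete if $m_1\ge1$, $t<m$, and one of the following
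holds.
\begin{enumerate}
\item $t\le m_1+1$, and $\delta_k\delta_\ell>g_kg_\ell$ for some
$2\le k\le m_1+1$ and $2\le\ell\le m_2+1$.
\item $t\ge m_1+2$, $m_1\ge2$, $\delta>0$, and either $t\le m-2$ or $\delta>g$.
\item $t\ge3$, $m_1=1$, $\delta>0$, and $\rho>\delta+2g$.
\end{enumerate}
In all other cases it is in \p.
\end{theorem}

\begin{proofs}
For later use, we prove the easy cases that are not covered by
Theorem~\ref{t:second} in every setting. If $m_1=0$, there is only one $p$-first
vote. If $t=m$, then $v_a$ maximizes every lead. If $m_1\ge1$, $t\ge m_1+2$, and
$\alpha_1=\alpha_2$, then $\delta_k=0$ for all $k\le m_1+1$ and
Lemma~\ref{l:oneside} applies. Three cases remain, all with $m_1\ge1$ and $t<m$.

\begin{description}
\item[Case 1:] $t\le m_1+1$. If there are no $k,\ell$ as in item~1, apply
Lemma~\ref{l:oneside}. Otherwise let $a=a_1$ and $b=b_1$. Every $p$-first total
order has lead $\delta$ over one of them. On the other hand, $v_a$ has lead
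$\delta_{m_1+2}>\delta$ over $b$, and $v_b$ has lead $\delta_{m_2+2}>\delta$ over
$a$. So $\Gamma$ has no greatest element.

Take single-peaked total orders that begin with
$a_1>\cdots>a_{k-1}>p>b_1$ and with $b_1>\cdots>b_{\ell-1}>p>a_1$. Their values
of $(d(a),d(b))$ are $(\delta_k,-g_k)$ and $(-g_\ell,\delta_\ell)$, and both rank
$a$ first among the $a_i$ and $b$ first among the $b_j$. By~\eqref{e:weights}
every nonnegative rational point is attainable, and Lemma~\ref{l:hard} applies.

\item[Case 2:] $t\ge m_1+2$, $m_1\ge2$, and $\delta>0$. Let $a=a_i$ and $b=b_j$,
where $i=\max(1,t-m_2)$ and $j=t-m_1$. If $t\le m-2$, then $i\le m_1-1$ and so
$i+j\le t-1$. If $t=m-1$, then $a$ and $b$ are the ends of the axis and $i+j=t$.

A $p$-first total order places one of $a$ and $b$ at rank at most $i+j\le t$, and
so has lead $\delta$ over it. But $v_a$ places $b$ at rank $t+1$, and $v_b$
places $a$ at rank at least $t+1$. So $\Gamma$ has no greatest element.

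Take two single-peaked total orders that begin by listing the interval from $a$
to $b$, one from left to right and one from right to left. Their values of
$(d(a),d(b))$ are $(\delta,-\eta)$ and $(-\eta,\delta)$, where $\eta=0$ if
$t\le m-2$ and $\eta=g$ if $t=m-1$. In both, the candidates strictly between $a$
and $b$ have $d=0$, and those outside the interval are ranked below $a$ and $b$.
So if $\delta>\eta$, then \eqref{e:weights} and Lemma~\ref{l:hard} give
hardness.

This leaves $t=m-1$ and $\delta\le g$, which is known to be easy on every
axis~\cite{bbhh,fh16}. To see this, note that every vote in every setting has
$d(a)+d(b)\le0$. That is clear if $p$ is in the top group. Otherwise $p$ receives
$\alpha_2$, and if one of $a$ and $b$ is in the top group, then the other is
alone in last place. So in $S$ at most one of $a$ and $b$ beats $p$. No
$p$-first vote has lead greater than $\delta$ over any other candidate, so $v_a$
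or $v_b$ is optimal for all manipulators.

\item[Case 3:] $t\ge3$, $m_1=1$, and $\delta>0$. This is
Theorem~\ref{t:second}.
\end{description}
This completes the classification.
\end{proofs}

We can now say exactly when ties increase the complexity of a position.

\begin{theorem}\label{t:ties}
Fix $\alpha$ and $m_1\le m_2$, and consider single-peaked or single-plateaued weak
orders.
\begin{enumerate}
\item A position that is easy for total orders becomes hard if $m_1=1$,
$\alpha_1>\alpha_2=\alpha_3>\alpha_m$, and either
\begin{itemize}
\item the extension is max and $\delta+g<\rho\le\delta+2g$, or
\item the extension is average, $\delta=g$, and $\rho=3\delta$.
\end{itemize}
In all other cases it remains easy. Both exceptions occur for $m=6$, and neither
occurs for $m\le5$.
\item A position that is hard for total orders remains hard using max and
average. If $\alpha$ is strictly decreasing and $m\ge4$, then it also remains
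hard using min and round down.
\end{enumerate}
\end{theorem}

\begin{proofs}
The classification in item~1 follows from Theorem~\ref{t:second} and the proof of
Theorem~\ref{t:total}. Example~\ref{ex:six} gives both exceptions for $m=6$. Both
require $\delta+g<\rho<\infty$, and so $\delta\le g$. If $t=m-1$, then
$\rho\in\{0,\infty\}$. For $m\le5$ this leaves only $m=5$ and $t=3$, where
$\rho\le\delta(\delta+g)/g\le\delta+g$.

For item~2, Theorem~\ref{t:second} handles Case~3 of the proof of
Theorem~\ref{t:total}. In Cases~1 and~2, the same total orders show that all
nonnegative rational points are attainable in every setting. So we need only show
that $\Gamma$ still has no greatest element.

Using max or average, each point of $\Gamma$ is at most the mean of two points
that come from total orders, namely those obtained by breaking all ties to the
left and to the right. A greatest element would be equal to both of these points,
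but total orders have no greatest point.

Now let $\alpha$ be strictly decreasing and $m\ge4$. Then we are in Case~1 and
$m_2\ge2$. A greatest element would have leads $\delta_{m_2+2}$ over $a_1$ and
$\delta_{m_1+2}$ over $b_1$. Using min, either one of these two candidates is
alone in the second group and the lead over it is $\delta_2$, or they are tied
and the lead over $a_1$ is $\delta_3<\delta_{m_2+2}$. Using round down, total
orders fail as before, and a vote with a tie has lead at most
$\alpha_2-\alpha_{m_2+2}<\delta_{m_2+2}$ over $a_1$.
\end{proofs}

The exceptions are consistent with the theorem of Fitzsimmons and
Hemaspaandra~\cite[Theorem~3]{fh16} that ties do not increase the complexity when
the axis is part of the input. An exceptional vector has $\delta>0$,
$3\le t\le m-2$, and $m\ge6$. So its third position is already hard for total
orders, by item~1 (with $k=\ell=2$) or item~2 of Theorem~\ref{t:total}.

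\subsection{The Set of Hard Positions}

In every setting the set of hard positions is contained in $\{2,\dots,m-1\}$ and
is \emph{symmetric}, meaning that it is closed under $x\mapsto m+1-x$. These are
the only restrictions.

\begin{theorem}\label{t:any}
Let $m\ge4$ and let $H\subseteq\{2,\dots,m-1\}$ be symmetric. There is a strictly
decreasing scoring vector $\alpha$ with $\alpha_1\le m4^m$ such that, in every
setting, $\alpha$-CWCM is \np-complete at the positions in $H$ and in \p\ at all
other positions.
\end{theorem}

\begin{proofs}
Let $\chi$ be the indicator function of $H$, let $\beta=1+1/m$, and put
\[
\sigma_k=\beta^{\,2k-m-1+\chi(k)}\qquad(2\le k\le m-1).
\]
The $\sigma_k$ are increasing and lie strictly between $1/3$ and $3$. Since $H$
is symmetric, $\sigma_x\sigma_{m+1-x}=\beta^{2\chi(x)}$. Define $\alpha$ through
its differences by
\[
\delta_1=0,\qquad\delta_2=3m,\qquad
\delta_{k+1}=\delta_k+\lceil\delta_k/\sigma_k\rceil\quad(2\le k\le m-1),
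\]
and $\alpha_k=\delta_m-\delta_k$. This vector is strictly decreasing. Since
$\delta_{k+1}\le4\delta_k$ for $k\ge2$, we have $\alpha_1\le m4^m$. From
$g_k=\lceil\delta_k/\sigma_k\rceil$ and $\sigma_k/\delta_k<1/m$ we get
\[
\sigma_k/\beta<\delta_k/g_k\le\sigma_k .
\]

Let $2\le x\le(m+1)/2$. Since $t=2$, Theorems~\ref{t:total} and~\ref{t:ties} show
that in every setting position $x$ is hard if
$(\delta_k/g_k)(\delta_\ell/g_\ell)>1$ for some $2\le k\le x$ and
$2\le\ell\le m+1-x$, and easy otherwise. If $x\in H$, the product for $k=x$ and
$\ell=m+1-x$ exceeds $\sigma_x\sigma_{m+1-x}/\beta^2=1$. If $x\notin H$, every
such product is at most $\sigma_k\sigma_\ell\le\sigma_x\sigma_{m+1-x}=1$.
\end{proofs}

\begin{example}
\normalfont
For $\langle27,26,24,21,15,9,0\rangle$ the ratios $\delta_k/g_k$ for
$k=2,\dots,6$ are $\frac12,1,1,2,2$. In every setting its seven positions are,
from left to right, easy, easy, hard, easy, hard, easy, easy.
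\end{example}

For small scores, the guess that the central positions are the hard ones is
nearly correct. It can fail only in a window of logarithmic length on each side.

\begin{theorem}\label{t:window}
Consider single-peaked total orders and a vector $\alpha$ with at least one hard
position. Let $q$ be the number of entries of $\alpha$ equal to $\alpha_1$, and
let $x\le(m+1)/2$. Then position $x$ is easy if $x\le q$, and hard if
$x>q+\log_2(\alpha_1-\alpha_m)$.
\end{theorem}

\begin{proofs}
Position~1 is easy. If $2\le x\le q$, then $\delta_k=0$ for $k\le x$ and
Lemma~\ref{l:oneside} applies.

Since some position is hard, Theorem~\ref{t:total} shows that $t<m$, and that
$\delta>g$ if $t=m-1$. Let $x>q$ be easy. If $t\le x$, then taking $\ell=k$ in
item~1 of that theorem shows that $\delta_k\le g_k$, that is,
$\delta_{k+1}\ge2\delta_k$, for all $q<k\le x$. Since $\delta_{q+1}\ge1$, we get
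$\alpha_1-\alpha_m\ge\delta_{x+1}\ge2^{x-q}$. If $t>x$, then
$\delta=\delta_x>0$, so $q=1$. Item~2 rules out $x\ge3$. So $x=2$, and
$\alpha_1-\alpha_m\ge\delta+g\ge2=2^{x-q}$.
\end{proofs}

In particular, let $m\ge5$ and suppose that the hard positions for total orders
are exactly $2$ and $m-1$. Then $q=1$ and position $\lfloor(m+1)/2\rfloor$ is
easy, so $\alpha_1\ge2^{\lfloor(m-1)/2\rfloor}$. Thus the exponential scores in
Theorem~\ref{t:any} cannot be avoided.

\section{Related Work}

The closest work is that of Fitzsimmons and Hemaspaandra~\cite{fh16}. They proved
that the position can matter, by analyzing the vector $\langle4,3,2,0,0\rangle$,
and they stated the fixed-axis form of Lemma~\ref{l:oneside}.

Brandt et al.~\cite{bbhh}, extending Faliszewski et al.~\cite{fhhr}, classified
the scoring vectors for single-peaked total orders when the axis is part of the
input. In our terms, they determine whether the set of hard positions is empty.
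The product inequality in item~1 of Theorem~\ref{t:total} and the idea of the
two-vote construction behind it are theirs, and the condition on $\alpha$ in
item~2 also has a counterpart in their dichotomy. Our main additions are the
threshold $\rho$ with its algorithm and reductions, the resulting increase in
complexity from ties, and the description of the possible sets of hard positions.

Faliszewski et al.~\cite{fhhr} found a different failure of monotonicity:
single-peaked 3-veto is hard for five candidates and easy for fewer or more.
Increases in complexity caused by ties were shown for possibly single-peaked
preferences in~\cite{fh15} and for single-peaked preferences with outside options
by Menon and Larson~\cite{ml}. Both of those models allow ties on the same side
of the peak, which none of our reductions use. A tractable variant of Partition
also underlies the algorithm of Faliszewski, Hemaspaandra, and Schnoor~\cite{fhs}
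for weighted manipulation of 4-candidate Llull elections.

\section{Conclusions}

For single-peaked total orders we have determined the complexity of weighted
manipulation for every fixed scoring vector and every position of the preferred
candidate. Apart from symmetry and the two easy ends, the set of hard positions
can be arbitrary. So hardness with the axis in the input may say little about the
problem that the supporters of a given candidate face. It can also hide an effect
of ties: using max or average, single-peaked weak orders can make an easy
position hard.

Using min or round down, ties never make an easy position hard. For these two
extensions we have not classified all of the cases in which ties make a hard
position easy, although we have shown that there are none for strictly decreasing
vectors with at least four candidates. We also leave open the position-by-position
classification in the unique-winner model.

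\end{document}
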